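# Latent MDPs from a Warm Start: Lower Bounds for Local Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Kwon, Efroni, Caramanis and Mannor showed that learning a latent MDP (LMDP) with $M$ contexts can take $\Omega((SA/M)^M)$ episodes, and that separation, a long horizon and a good initial model together give square-root regret. We ask how much the initial model can do by itself. Our main result is that the exponential barrier survives a polynomially accurate warm start. With two actions, and every transition and reward distribution of every context known to $\ell_1$ error $\rho=S^{-\Omega(1/\log M)}$, reaching accuracy $\rho/(4M)$ still takes $S^{0.99M}$ episodes. The hard instance runs an interactive proof inside the MDP. A strongly separated version forces nearly linear regret at logarithmic horizon. A second construction shows that the error must also be polynomially small in $M$, even with a constant number of states. Conversely, a sufficiently accurate inverse-polynomial warm start gives polynomial sample complexity without separation, and the dependence of our radius on $S$ is optimal.

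## 1 Introduction

In an LMDP, each episode takes place in one of $M$ MDPs, drawn at random and hidden from the agent. Kwon et al. [1] proved that learning in this model can require exponentially many episodes in $M$. They also proved a *local* guarantee [1, Theorem 3.4]. Suppose the MDPs are $\delta$-separated, the horizon is long enough to identify the context, and the agent starts with estimates whose $\ell_1$ error is about $\delta^2/\log(S/\delta)$. Then optimism combined with online EM has regret $\mathrm{poly}(M,S,A,H)\sqrt K$ over $K$ episodes, up to logarithms.

Their hard instance says nothing about local guarantees, since an initial model of small constant error already reveals its optimal policy. One can damp that instance to fit inside a ball of radius $\rho$, but the reward at stake then shrinks exponentially in $M$. This suggests that a good initial model might remove the difficulty. Indeed, [1] reports that a well-initialized learner improves at every separation tested, and asks whether the guarantee extends to settings where contexts cannot be inferred reliably.

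**Main Results.** We study the following question.

> *How accurate must an initial model be to make LMDPs easy to learn?*

Planning in an initial model of error $\rho$ gives an $O(H^2\rho)$-optimal policy without any data. The issue is the cost of doing better.

- With two actions and error $\rho=S^{-\Omega(1/\log M)}$, accuracy $\rho/(4M)$ requires $S^{0.99M}$ episodes. This is nearly the full lower bound of [1], which assumes no initial model (Section 3.1).
- Adding strong separation and a horizon $c\log K$, for a small constant $c$, still leaves regret $K^{0.99}$ (Section 3.2).
- With a constant number of states, no error of the form $M^{-o(1)}$ gives polynomial sample complexity (Section 3.3).
- An error polynomially below $S^{-1/3}/\mathrm{poly}(M,H)$ allows any fixed inverse-polynomial accuracy with polynomially many episodes. When $A$ is unrestricted, the power of $S$ is optimal (Section 3.4).

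### 1.1 Related Work

**Learning LMDPs.** Kwon et al. [2] learn general LMDPs with $\mathrm{poly}(S,A)^M$ dependence on states and actions. Chen et al. [3] remove the initialization for separated LMDPs with long horizons, and prove lower bounds for short horizons. Moment-matching lower bounds for reward-mixing MDPs appear in [4]. None of these lower bounds gives the learner an accurate initial model. We reuse the idea from [1] of spending one context per step to hide a change in the dynamics. Our passage to separated instances follows the approach of [3].

**Approximate Models.** Feng et al. [5] quantify the benefit of an approximate model in fully observed MDPs, where learning is already polynomial. Wagenmaker et al. [6] compute exploration policies in a simulator for low-rank MDPs. Our algorithm also designs its exploration in the approximate model. Nearly orthogonal vectors, used in Section 3.3, are a known source of hardness for misspecified linear models [7].

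**Tools from Complexity Theory.** Reducing a claim about a polynomial to a claim at a random point of a line comes from algebraic interactive proofs [8, 9]. The property we need is close to the unambiguity of [10]. The upper bound uses barycentric spanners [11], and Richardson iteration as applied to random walks and branching programs in [12, 13].

## 2 Preliminaries

### 2.1 Problem Setup: LMDPs with a Warm Start

We use the model of [1]. An LMDP $\mathcal M$ consists of $M$ MDPs $(T_m,R_m,\nu_m)$ on $S$ states and $A$ actions, with rewards in $\{0,1\}$. Each episode draws a hidden context $m$ uniformly. The agent sees $s_1,a_1,r_1,\dots,s_H,a_H,r_H,s_{H+1}$. Policies may be randomized and history-dependent, and regret is measured against the best policy.

**Definition 1 (Warm Start).** An LMDP $\hat{\mathcal M}$ is a *warm start of radius $\rho$* for $\mathcal M$ if, for all $m,s,a$,
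$$\|(T_m-\hat T_m)(\cdot|s,a)\|_1,\quad \|(R_m-\hat R_m)(\cdot|s,a)\|_1,\quad \|\nu_m-\hat\nu_m\|_1\ \le\ \rho .$$
The set of such $\mathcal M$ is denoted $B(\hat{\mathcal M},\rho)$. An algorithm *reaches accuracy $\epsilon$* if, given $\hat{\mathcal M}$ and $\rho$, it returns an $\epsilon$-optimal policy with probability at least $2/3$ on every model in this set.

This is the initialization condition of [1]. As there, an LMDP is *$\delta$-strongly separated* if, at every $(s,a)$, the laws of $(r,s')$ in any two contexts are at $\ell_1$ distance at least $\delta$.

### 2.2 Notation

We write $\mathbb P^\pi_{\mathcal M}$ for the law of a trajectory, $\odot$ for the coordinatewise product, and $[n]=\{1,\dots,n\}$. We pad instances with unreachable states when convenient.

## 3 Main Results

### 3.1 Limits of Learning from a Warm Start

**Theorem 3.1 (Lower Bound).** *For every $M\ge2$ and $\eta\in(0,1)$ there is $\gamma=\Omega(\eta/\log M)$ with the following property. For infinitely many $S$, there is a warm start with $A=2$, $H=O(M\log S)$ and radius $\rho=S^{-\gamma}$ from which reaching any accuracy $\epsilon\le\rho/(4M)$ requires*
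$$\frac{S^{(1-\eta)M}}{80\,\epsilon^2}\quad\text{episodes.}$$

For fixed $M$ we have $H\rho\to0$. The learner therefore knows the trajectory law of every policy in every context up to vanishing error, and still pays almost the whole exponential cost.

The construction hides a polynomial $f$ over a finite field. A state is a claim "$f(x)=y$", and an action asserts the restriction of $f$ to a line through $x$. The next state is the resulting claim at a random point of that line. These dynamics do not involve $f$, and they form the warm start.

A false assertion rarely leads to a true claim. A small perturbation can therefore delete all such lucky transitions in one context, while the other contexts compensate exactly. That context pays a bonus for a true final claim, so the agent sees a signal only if *every* assertion was correct. Finally, a Gray-code order of the lines makes $M-1$ assertions independent using only $\lceil\log_2M\rceil$ variables. The proof is in Appendices A.1–A.3.

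### 3.2 Does Separation Help at Short Horizons?

The next result keeps the separation and initialization hypotheses of [1, Theorem 3.4], and shortens only the horizon.

**Theorem 3.2.** *For every $\eta\in(0,1)$ there are constants $M,\delta,\gamma,c>0$ such that the following holds for infinitely many $K$. There is a warm start with $SA\le K^\eta$, $H\ge c\log K$ and radius at most $(SA)^{-\gamma}$ for which every algorithm has expected regret at least $K^{1-\eta}$ on some $\delta$-strongly separated model in the ball.*

Thus no algorithm, EM or otherwise, extends that guarantee to all horizons. The proof is in Appendix A.4.

### 3.3 A Second Obstruction: Many Contexts

Theorem 3.1 relies on low-probability transitions in a large state space. Hardness can also come from the contexts alone.

**Theorem 3.3.** *Let $k\ge1$, $A\ge12$ and $0<\rho\le1/(k+1)$. There is a warm start of radius $\rho$ with*
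$$S=H=k+1,\qquad M=\big(2\lceil4\rho^{-2}\ln A\rceil\big)^k,$$
*from which reaching any accuracy $\epsilon\le\rho/12$ requires $A^k/(80\epsilon^2)$ episodes. This holds even if all contexts share known deterministic transitions.*

Fix $k$ and take $\rho=A^{-1/(2k)}$. Then $M=A^{1+o(1)}$, and the bound is at least $M^{k-o(1)}$. Since $k$ is arbitrary, a polynomial local guarantee needs a radius polynomially small in $M$. The proof is in Appendix A.5.

### 3.4 Learning LMDPs without Separation

A radius polynomially small in $S$, $M$ and $H$ is also sufficient.

> **Algorithm 1: Learning from a Warm Start**
> 1. Compute the exploration policy $\psi^*$ of Appendix B.3 from $\hat{\mathcal M}$, $\rho$ and $\epsilon$.
> 2. Run $\psi^*$ in every episode.
> 3. Select a model from a finite net of $B(\hat{\mathcal M},\rho)$ by minimum-distance estimation.
> 4. Return an optimal policy of that model.

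**Theorem 3.4 (Upper Bound).** *There is an absolute constant $C$ such that, if $\beta:=CM^7H^5S^{1/3}\rho\le1/2$, then Algorithm 1 reaches any accuracy $\epsilon\in(0,1)$ with*
$$(MSAH/\rho)^{O(k)}\ \text{ episodes},\qquad k=\left\lceil\frac{2\log(4H/\epsilon)}{\log(1/\beta)}\right\rceil .$$

For example, $\beta=1/(MSAH)$ gives sample complexity $\mathrm{poly}(M,S,A,H,1/\epsilon)$. The algorithm never infers a context. We make no claim about its running time. Its analysis is in Appendix B.

With more actions, the construction of Theorem 3.1 needs only two variables and matches the power of $S$.

**Theorem 3.5.** *Fix $M\ge2$, $\eta\in(0,1)$ and $\gamma>0$. There are $c>0$ and warm starts with $S\to\infty$, $A\le S^{O(M/\eta)}$, $H=M$ and radius $\rho=S^{-\gamma}$ from which reaching accuracy*
$$c\,\rho\,\min\{1,\rho S^{1/3}\}^{M-1}$$
*requires $(SA)^{(1-\eta)M}$ episodes.*

**Corollary 3.6.** *Let $\rho=S^{-\gamma}$ and $\epsilon=S^{-b}$, where $0<\gamma\le1$ and $b\ge2\gamma$. Consider the exponents $e$ such that $(SA)^e$ episodes suffice from every warm start, for every fixed $M,H$, all large $S$ and all $A$. If $\gamma\le1/3$, no such exponent exists. Otherwise their infimum is $\Theta\big(b/(\gamma-1/3)\big)$.*

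Both statements are proved in Appendix A.6.

## 4 Conclusion and Future Work

A polynomially accurate initial model can leave the exponential cost of LMDPs almost intact. Without a way to identify contexts, a polynomial local guarantee needs a radius polynomially small in both $S$ and $M$.

Our bounds do not determine the optimal powers of $M$ and $H$. For two actions they also leave a gap between the radii $S^{-\Omega(1/\log M)}$ and $S^{-1/3}$.

**Open Question 1.** Does Theorem 3.1 hold with $\gamma$ independent of $M$?

## Appendix A: Proofs of the Lower Bounds

### A.1 A Testing Lemma

Write $h$ for the history up to and including $a_H$.

**Lemma A.1.** *Let $\mathcal M_0$ be an LMDP in which all policies have the same value. Let $\mathcal E$ be a set of histories that has probability $p_0$ under every policy, and on which $\mathbb E[r_H|h]\in[1/4,3/4]$.*

*Let $\{\mathcal M_\omega\}$ be a finite family in which each observation has the same law given the past as in $\mathcal M_0$, except that $\mathbb E[r_H|h]$ is shifted by $\mu g_\omega(h)$. Here $0<\mu\le1/8$, and $g_\omega$ takes values in $\{-1,0,1\}$ and vanishes outside $\mathcal E$. Suppose that:*

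1. *each $h$ has $g_\omega(h)\ne0$ for at most a $1/N$ fraction of the $\omega$, where $N\ge12$;*
2. *for each $\omega$, some policy has $\mathbb E g_\omega=p_0$.*

*Then reaching accuracy $\epsilon=\mu p_0/2$ on the family requires $Np_0/(80\epsilon^2)$ episodes.*

*Proof.* An $\epsilon$-optimal policy for $\mathcal M_\omega$ has $\mathbb Eg_\omega\ge p_0/2$. By Markov's inequality, a fixed policy satisfies this for at most a $2/N$ fraction of the $\omega$.

For $x\in[1/4,3/4]$, we have $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(x\pm\mu))\le10\mu^2$. By the chain rule, the divergence from $K$ episodes in $\mathcal M_0$ to $K$ episodes in $\mathcal M_\omega$, averaged over $\omega$, is at most $10\mu^2p_0K/N$. The inequalities of Pinsker and Jensen give
$$2/3\le 2/N+\sqrt{5\mu^2p_0K/N}.$$
Hence $K\ge N/(20\mu^2p_0)=Np_0/(80\epsilon^2)$. ∎

### A.2 An Interactive Proof inside an LMDP

Fix positive integers $n,d,k$, an integer $Q\ge(k+1)d$, and $p\in(0,1]$. Choose a prime $q\in(kQ,2kQ]$ and disjoint sets $Z_1,\dots,Z_k\subset\mathbb F_q\setminus\{0\}$ of size $Q$. Fix directions $i_1,\dots,i_k\in\{0,\dots,n-1\}$, and let $M=H=k+1$.

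**The warm start.** All contexts are identical, and all rewards are fair coins. The states are a sink and triples $(t,x,y)\in[k+1]\times\mathbb F_q^n\times\mathbb F_q$. The initial state is $(1,0,0)$. The $A=q^d$ actions are the univariate polynomials $a$ of degree at most $d$ with $a(0)=0$.

For $t\le k$, let $x[z]$ be $x$ with coordinate $i_t$ replaced by $z$. With probability $p$, the kernel $\hat T$ draws $z$ uniformly from $Z_t$ and makes the move
$$(t,x,y)\ \longrightarrow\ \big(t+1,\ x[z],\ y+a(z-x_{i_t})\big).$$
Otherwise it moves to the sink. Layer $k+1$ always leads to the sink. At most $Q^n$ points $x$ are reachable in each layer, so $kQ^nq+2\le q^{n+1}$ states suffice.

**The true models.** Let $\mathcal F$ be the space of polynomials in $n$ variables that have degree at most $d$ in each variable and vanish at $0$. A secret is a pair $\omega=(f,a^*)$, where $f\in\mathcal F$ and $a^*$ is an action.

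A state $(t,x,y)$ is *true* if $y=f(x)$. For $t\le k$, a state–action pair is *honest* if
$$y+a(z-x_{i_t})=f(x[z])\quad\text{for all }z\in\mathbb F_q.$$
An honest pair has a true state and true successors, apart from the sink. Every true state in these layers has an honest action.

At a dishonest pair, call $z\in Z_t$ *lucky* if it leads to a true state. Lucky values are roots of a nonzero polynomial of degree at most $d$, so there are at most $d$ of them. Honest pairs have no lucky values.

Let $T^\circ$ be $\hat T$ with $z$ drawn uniformly from the values that are not lucky. Number the contexts $0,\dots,k$. In layer $t\le k$, set
$$T_m=\begin{cases}T^\circ,&m<t,\\ \hat T+t(\hat T-T^\circ),&m=t,\\ \hat T,&m>t.\end{cases}$$
These kernels are nonnegative because $(t+1)/Q\ge t/(Q-d)$. They satisfy
$$\|(T_m-\hat T)(\cdot|s,a)\|_1\le 2kpd/Q\le4k^2dp/q.\tag{1}$$
Finally, in context $0$, action $a^*$ has mean reward $1/2+\Delta$ at the true states of layer $k+1$. This changes a reward law by $2\Delta$ in $\ell_1$.

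Call a history *complete* if it reaches layer $k+1$. Such a history determines lines $\ell_1,\dots,\ell_k$, where $\ell_t=\{x[z]:z\in\mathbb F_q\}$ at step $t$. Let $\ell_0=\{0\}$. Let $d_t$ be the dimension of the space
$$\{f|_{\ell_t}: f\in\mathcal F\text{ vanishes on }\ell_0,\dots,\ell_{t-1}\}.$$

**Lemma A.2.** *Suppose $\sum_td_t\ge r$ for every complete history, $q^{r+d}\ge12$, and $4k^2dp/q\le\rho\le1/2$. Then at radius $\rho$, reaching any accuracy $\epsilon\le\rho p^k/(4M)$ requires $q^{r+d}p^k/(80\epsilon^2)$ episodes.*

*Proof.* Consider a path of $t\le k$ transitions, stopped if it enters the sink. Let $w$ be its likelihood under $\hat T$. We claim that contexts $0,\dots,t$ give it total likelihood $(t+1)w$, and that each later context gives it likelihood $w$. This holds for $t=0$, and the inductive step is
$$tw\,T^\circ+w\big(\hat T+t(\hat T-T^\circ)\big)=(t+1)w\,\hat T .$$
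So the mixture's transitions are exactly those of the warm start.

In context $0$, a true state can be entered only from an honest pair, whose own state is true. By backward induction, this context reaches a true state of layer $k+1$ only along an entirely honest path. On such a path all contexts have equal likelihood.

The mean of $r_H$ is therefore shifted by $(\Delta/M)g_\omega(h)$, where $g_\omega$ indicates that $h$ is complete and entirely honest, with $a_H=a^*$. Honest play followed by $a^*$ has $\mathbb Eg_\omega=p^k$.

For a fixed complete history, $g_\omega(h)=1$ prescribes $a^*$ and every restriction $f|_{\ell_t}$. The linear map $f\mapsto(f|_{\ell_t})_t$ has rank $\sum_td_t$. Thus at most a $q^{-r-d}$ fraction of secrets qualify. Apply Lemma A.1 with $\mathcal E$ the complete histories, $p_0=p^k$, and $\Delta=2M\epsilon/p^k\le\rho/2$. ∎

### A.3 Proof of Theorem 3.1

**Lemma A.3.** *Let $k<2^n$, and let $i_t$ be the position of the lowest nonzero binary digit of $t$. Then $d_t\ge d$ for every $t$ and every complete history.*

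*Proof.* Write $t=2^{j_1}+\dots+2^{j_u}$ with $j_1>\dots>j_u=i_t$. Put $t_0=0$ and $t_l=2^{j_1}+\dots+2^{j_l}$.

No step in $[t_{l-1},t_l)$ has direction $j_l$. The sets $\ell_{t'}$ with $t_{l-1}\le t'<t_l$ therefore lie in the hyperplane $x_{j_l}=c_l$, where $c_l$ is the value of that coordinate just before step $t_l$.

Step $t_l$ changes this coordinate, since the sets $Z_1,\dots,Z_k$ are disjoint and avoid $0$. All steps in $(t_l,t]$ have smaller directions. Hence, for $l<u$, the function $x_{j_l}-c_l$ is a nonzero constant on $\ell_t$.

The polynomials
$$w(x_{i_t})\prod_{l=1}^u(x_{j_l}-c_l),\qquad\deg w<d,$$
belong to $\mathcal F$, vanish on $\ell_0,\dots,\ell_{t-1}$, and have distinct restrictions to $\ell_t$. They form a space of dimension $d$. ∎

Take $k=M-1$, $n=\lceil\log_2M\rceil$, $d=\lceil(n+2)/\eta\rceil$, $p=1$ and $\rho=q^{-1/2}$. For all large $Q$, Lemmas A.2 and A.3 give the lower bound $q^{dM}/(80\epsilon^2)$.

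Now replace each choice among $q^d$ actions by a binary tree of depth $\lceil d\log_2q\rceil$, whose leaves map onto the actions. Moves inside the tree are deterministic, common to all contexts, and pay fair coins. The last binary choice executes the selected action. The proof of Lemma A.2 is unchanged.

The new instance has two actions, horizon $M\lceil d\log_2q\rceil$, and at most $2q^{n+d+1}$ states. Pad it to $S=q^{n+d+2}$. Then
$$q^{dM}\ge S^{(1-\eta)M},\qquad \rho=S^{-\gamma},\qquad\gamma=\frac1{2(n+d+2)}=\Omega(\eta/\log M).\qquad∎$$

### A.4 Proof of Theorem 3.2

Use Appendix A.2 with the directions of Lemma A.3, $d=p=1$, $n=\lceil\log_2(k+1)\rceil$, $\rho=q^{-1/2}$ and $\Delta=\rho/2$. Fix $k$ so that $(n+3)/k\le\eta$, and let $Q\to\infty$. We make two changes to both the warm start and the true models.

**Separating the contexts.** Let $\xi_{m,1},\dots,\xi_{m,k+2}$ be the solutions of $C_{k+2}(\xi)=m/(k+1)$, where $C_{k+2}$ is the Chebyshev polynomial of the first kind. These numbers lie in $(-1,1)$ and are distinct over all $(m,j)$. By Newton's identities, their power sums of degree at most $k+1$ do not depend on $m$.

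Split context $m$ into copies $(m,j)$. In each copy, replace the base reward mean $1/2$ by $1/2+\xi_{m,j}/4$ at every state. The joint law of the $k+1$ base rewards, averaged over $j$, does not depend on $m$. These rewards therefore leave the posterior of $m$ unchanged, and the last reward is still shifted by $\Delta g_\omega/(k+1)$.

**Lengthening the horizon.** Prepend a corridor of $H_0=\lceil\log_2q\rceil$ states, and set $H=H_0+k+1$. At each corridor state, context $(m,j)$ advances with probability $1/2$ and otherwise moves to a new state $\perp_{m,j}$. From any state $\perp_{m',j'}$ it moves to $\perp_{m,j}$. All new states pay zero.

Since $\Delta\to0$, the models are $\delta$-strongly separated for some $\delta>0$ depending only on $k$. Lemma A.1 applies with $N=q^{k+1}$ and $p_0=2^{-H_0}\ge1/(2q)$. For large $q$, it shows that $K=q^k$ episodes do not suffice for accuracy $\epsilon=p_0\rho/(4(k+1))$.

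Suppose an algorithm had expected regret at most $K\epsilon/3$ on every model in the family. By Markov's inequality, a uniformly chosen one of its $K$ policies would reach accuracy $\epsilon$, a contradiction. Its regret on some model therefore exceeds
$$K\epsilon/3\ge Kq^{-2}\ge K^{1-\eta}.$$
Finally, $SA\le q^{n+3}\le K^\eta$, $H\ge(\log_2K)/k$, and $\rho\le(SA)^{-1/(2n+6)}$. ∎

### A.5 Proof of Theorem 3.3

Let $J=\lceil4\rho^{-2}\ln A\rceil$. Hoeffding's inequality and a union bound give signs $\chi_j(a)\in\{\pm1\}$, for $j\in[J]$, such that
$$c(a,b):=\frac1J\sum_j\chi_j(a)\chi_j(b)\in[-\rho,\rho]\quad\text{whenever }a\ne b.$$

The $k+1$ states are visited in order, and the last is absorbing. Write $o_t=2r_t-1$, let $\lambda=1/(1+\rho)$, and fix a map $z$ from the actions onto $\{\pm1\}$. A context is a pair $(j,\sigma)\in[J]^k\times\{\pm1\}^k$.

In the warm start, $o_t$ has mean $\lambda\sigma_t\chi_{j_t}(a_t)$ for $t\le k$, and $o_{k+1}$ has mean zero. For a secret $b\in[A]^k$ and $\Delta\le\rho$, the true means are
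$$\lambda\sigma_t\big(\chi_{j_t}(a_t)-\mathbf 1[a_t\ne b_t]\,c(a_t,b_t)\chi_{j_t}(b_t)\big)\qquad\text{for }t\le k,$$
$$\Delta\,z(a_{k+1})\prod_{t\le k}\sigma_t\chi_{j_t}(b_t)\qquad\text{for the last step.}$$
They lie in $[-1,1]$ and differ from the warm start by at most $\rho$. This difference is also the $\ell_1$ distance between the reward laws.

Expand the likelihood of $(o_1,\dots,o_{k+1})$ and average over $\sigma$. Only the constant term and the product of all $k+1$ means survive. Averaging that product over each $j_t$ gives the factor $\mathbf 1[a_t=b_t]$. The mixture likelihood is thus
$$2^{-k-1}\Big(1+\Delta\lambda^k\,\mathbf 1[a_{1:k}=b]\;z(a_{k+1})\prod_{t\le k+1}o_t\Big).$$
In the warm start the same expansion gives $2^{-k-1}$.

Apply Lemma A.1 with $p_0=1$, $N=A^k$, $\mu=\Delta\lambda^k/2$ and
$$g_b=\mathbf 1[a_{1:k}=b]\,z(a_{k+1})\prod_{t\le k}o_t.$$
Playing $b$ and then matching the observed parity gives $g_b=1$. Since $\lambda^k\ge1/e$, every $\epsilon\le\rho/12$ equals $\mu/2$ for some $\Delta\le\rho$. ∎

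### A.6 Proofs of Theorem 3.5 and Corollary 3.6

Take $k=M-1$, $n=2$, alternating directions, $d=\lceil(k+3)/\eta\rceil$ and $S=q^3$. The lines of a complete history are distinct because the sets $Z_t$ are disjoint and avoid $0$.

Let $G$ be the product of the affine equations of $\ell_1,\dots,\ell_{t-1}$. It does not vanish identically on $\ell_t$. Its degree is $\lfloor t/2\rfloor$ in $x_{i_t}$ and at most $k\le d$ in the other variable. The polynomials $G\cdot w(x_{i_t})$, with $w(0)=0$ and $\deg w\le d-\lfloor t/2\rfloor$, show that $d_t\ge d-\lfloor t/2\rfloor$. Hence $\sum_td_t\ge dk-k^2/4$.

Set $p=\min\{1,\rho q\}/(4k^2d)$, so that (1) is at most $\rho$. For $\epsilon=\rho p^k/(4M)$ and large $Q$, Lemma A.2 gives at least
$$q^{dM-k^2/4}\ge q^{(d-k)M}\ge q^{(1-\eta)(d+3)M}=(SA)^{(1-\eta)M}$$
episodes. This proves Theorem 3.5.

For the corollary, if $\gamma\le1/3$, the theorem applies at accuracy $S^{-b}$ for every $M$. If $\gamma>1/3$, it applies with
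$$M=\left\lceil\frac{b-\gamma}{\gamma-1/3}\right\rceil\ge\frac{b}{2(\gamma-1/3)}.$$
Theorem 3.4 gives the matching upper bound, since there $k=O(b/(\gamma-1/3))$ for large $S$. ∎

## Appendix B: Analysis of Algorithm 1

We construct a policy $\psi^*$ such that any two models in the ball that nearly agree under $\psi^*$ nearly agree under every policy.

### B.1 Paths and a Design Lemma

Add an initial state from which context $m$ moves according to $\nu_m$, with zero reward. This at most doubles $S$ and $H$. In B.1–B.3 these symbols denote the enlarged values.

Fix $\mathcal M,\mathcal M'\in B(\hat{\mathcal M},\rho)$, and put $L=2M$ and $D=S^{1/3}$. List the kernels of both models as $P_i(r,s'|s,a)$ for $i\in[L]$, with corresponding warm-start kernels $\hat P_i$. The two differ by at most $2\rho$ in $\ell_1$, and hence by at most $\rho$ in each entry. For large $C$, the hypothesis of Theorem 3.4 gives $LHD\rho\le1$.

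A *path* $\sigma$ is a sequence of consecutive steps $(s,a,r,s')$. Let $v(\sigma),\hat v(\sigma)\in\mathbb R^L$ hold the products of the $P_i$ and of the $\hat P_i$ along it. Let $\pi(\sigma)$ be the product of a policy's action probabilities. Mixing policies mixes these functions, so they form a compact convex set.

Until B.3, all paths have a fixed initial state $s$ and a fixed length at most $H$. Telescoping gives
$$\sum_\sigma\pi(\sigma)\|v(\sigma)-\hat v(\sigma)\|_\infty\le2LH\rho.\tag2$$

A *test* $\theta$ assigns to each state $s'$ a vector $\theta(s')\in\mathbb R^L$ with $\|\theta(s')\|_1\le1$. Summing over paths that end at $s'$, define
$$\phi_\pi(s')=\sum_{\sigma\to s'}\pi(\sigma)\,|\langle\theta(s'),v(\sigma)\rangle|.$$
Define $\hat\phi_\pi$ in the same way from $\hat v$.

We use the following fact [11]. Every compact subset of $\mathbb R^L$ contains a *spanner*: at most $L$ points whose combinations with coefficients in $[-1,1]$ cover the set.

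**Lemma B.1.** *Let $h\ge0$ be weights on the states with $\sum h\le1$. There are policies $\psi_1,\dots,\psi_L$, determined by $h$ and the warm start, such that for all $\pi$ and $\theta$,*
$$\Big(\sum_{s'}h(s')\sqrt{\hat\phi_\pi(s')}\Big)^2\le L\sum_j\sum_{s'}h(s')\hat\phi_{\psi_j}(s').$$

*Proof.* Let $W$ be the compact convex set of functions $w$ on paths with $|w|\le\psi$ for some policy $\psi$. Put $w[s']=\sum_{\sigma\to s'}w(\sigma)\hat v(\sigma)$. Let $n(s')$ be the dimension of the span of $\{\hat v(\sigma):\sigma\to s'\}$. Ignore states with $h(s')n(s')=0$.

Choose $w_1,\dots,w_L\in W$ to maximize
$$\prod_{s'}\big|\det\big(w_1[s'],\dots,w_{n(s')}[s']\big)\big|^{h(s')},$$
with each determinant taken in the corresponding span. The maximum is positive because $W$ contains a neighborhood of zero. Let $\psi_j$ dominate $|w_j|$. Let $c_j(\sigma)$ be the $j$th coordinate of $\hat v(\sigma)$ in the basis at its endpoint $s'$, with $c_j(\sigma)=0$ for $j>n(s')$.

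Put $\Gamma_j(s')=\sum_{\sigma\to s'}\pi(\sigma)|c_j(\sigma)|$. Replace $w_j$ by $(1-t)w_j+t\,\pi\,\mathrm{sign}(c_j)$. This multiplies each determinant involving $w_j$ by $1-t+t\Gamma_j(s')$. Optimality at $t=0$ gives $\sum_{s'}h(s')\Gamma_j(s')\le1$.

Also,
$$\hat\phi_\pi(s')\le\sum_j\Gamma_j(s')|\langle\theta(s'),w_j[s']\rangle|\le\Big(\sum_j\Gamma_j(s')\Big)\Big(\sum_j\hat\phi_{\psi_j}(s')\Big).$$
The Cauchy–Schwarz inequality finishes the proof. ∎

### B.2 Light and Heavy Steps

Let $\bar T$ be the average warm-start transition kernel. A step $(u,a,r,s')$ is *light* if $\bar T(s'|u,a)\le1/D$, and *heavy* otherwise. A path is *basic* if its last step is light or all its steps are heavy. Put $\kappa=\rho/(3LS^2A)$.

**Lemma B.2.** *For each length there is a policy $\psi$, determined by the warm start and $\rho$, with the following property at every initial state. If a test has $\phi_\psi(s')\le\kappa$ for all $s'$, then for every $\pi$,*
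$$\sum_{s'}\ \sum_{\text{basic }\sigma\to s'}\pi(\sigma)|\langle\theta(s'),v(\sigma)\rangle|\le5L^2\sqrt{LHD\rho}.$$

*Proof.* For each initial state we choose at most $3LSA$ policies, called probes, and let $\psi$ mix them uniformly. Each probe $\psi'$ then has $\phi_{\psi'}(s')\le\rho/S$. By (2), it also has $\sum_{s'}\hat\phi_{\psi'}(s')\le\xi:=3LH\rho$.

*Paths ending in a light step.* Let $h_{u,a}(s')=\bar T(s'|u,a)\mathbf 1[\bar T(s'|u,a)\le1/D]$. Take as probes the policies of Lemma B.1 for the uniform weights and for every $h_{u,a}$. This uses $L(1+SA)$ probes and gives
$$\sum_{s'}\sqrt{\hat\phi_\pi(s')}\le L\sqrt{\xi S},\qquad\sum_{s'}h_{u,a}(s')\sqrt{\hat\phi_\pi(s')}\le L\sqrt{\xi/D}.$$

Let $g\le\hat\phi_\pi$ be the contribution of paths ending in a light step. Let $\mu_i$ be the law of the last state–action pair under $\pi$ and $\hat P_i$. Each warm-start transition kernel is at most $L\bar T$, so
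$$g\le L\sum_i\sum_{u,a}\mu_i(u,a)h_{u,a}.$$
It follows that $\sum g^{3/2}\le L^3\sqrt{\xi/D}$. By Cauchy–Schwarz,
$$\Big(\sum g\Big)^2\le\sum g^{1/2}\sum g^{3/2}\le L^4\xi\sqrt{S/D}=L^4\xi D.\tag3$$

*Entirely heavy paths.* With products over the steps $e$ of $\sigma$, let
$$E(\sigma)=\sum_i\Big(\prod_e(\hat P_i(e)+\rho)-\prod_e\hat P_i(e)\Big)\ge\|v(\sigma)-\hat v(\sigma)\|_\infty.$$
Each state–action pair has at most $2D$ heavy outcomes. Adding $\rho$ to each raises a kernel's total mass to at most $1+2D\rho$. Therefore
$$\sum_{\text{heavy }\sigma}\pi(\sigma)E(\sigma)\le L\big((1+2D\rho)^H-1\big)\le4LHD\rho.$$

Fix $s'$. Consider the functions $w$ on entirely heavy paths to $s'$ for which some policy $\psi'$ and some $b\ge0$ satisfy
$$|w|\le b\psi',\qquad b\rho/S+\sum|w|E\le1.$$
Their vectors $\sum w\hat v$ form a compact set. Choose a spanner of it and take the associated policies $\psi'$ as probes. Over all $s'$, this adds at most $LS$ probes.

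A spanner point $c$ has $|\langle\theta(s'),c\rangle|\le b\phi_{\psi'}(s')+\sum|w|E\le1$. Every point of the set therefore has $|\langle\theta(s'),c\rangle|\le L$. Apply this to $\pi\,\mathrm{sign}\langle\theta(s'),\hat v\rangle$, restricted to these paths and divided by $\rho/S+\sum_{\text{heavy }\sigma\to s'}\pi E$. Summing over $s'$ gives
$$\sum_{s'}\sum_{\text{heavy }\sigma\to s'}\pi(\sigma)|\langle\theta(s'),\hat v(\sigma)\rangle|\le L(\rho+4LHD\rho).\tag4$$

Put $x=LHD\rho\le1$. By (2), (3) and (4), the sum in the lemma is at most $2x+L^2\sqrt{3x}+5Lx\le5L^2\sqrt x$. ∎

### B.3 Reducing the Error

An *array* of length $\ell$ assigns a vector in $\mathbb R^L$ to every path of length $\ell$, from every initial state. Arrays multiply by concatenation: $(FG)(\sigma\sigma')=F(\sigma)\odot G(\sigma')$. For a nonnegative function $u$ on paths, write
$$\langle\!\langle u\rangle\!\rangle=\max_{s,\pi}\sum_{\sigma\text{ from }s}\pi(\sigma)u(\sigma),\qquad\text{and set}\quad\|F\|=\max_i\langle\!\langle |F_i|\rangle\!\rangle.$$

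For a policy $\psi$ of length $\ell$, define
$$Z_\psi(s,s')=\Big\{\sum_{\sigma:s\to s'}w(\sigma)v(\sigma):|w|\le\psi\Big\}.$$
For $\sigma:s\to s'$, let $b(\sigma)$ be the least $b\ge0$ with $F(\sigma)\in bZ_\psi(s,s')$, or $\infty$ if there is none. Put $\mathrm{cost}_\psi(F)=\langle\!\langle b\rangle\!\rangle$.

Norm and cost are subadditive. They are also submultiplicative when the policies are concatenated. This holds because the continuation of a policy is a policy, and $Z_\psi(s,s')\odot Z_{\psi'}(s',s'')\subseteq Z_{\psi\psi'}(s,s'')$. Replacing $\psi$ by a uniform mixture of $J$ policies that includes $\psi$ multiplies the cost by at most $J$.

Let $V_\ell$ be the array $v$ at length $\ell$. Then $V_\ell=V_1^\ell$ and $\|V_\ell\|=1$. Under uniformly random actions, $V_1$ has cost at most $2SA\le1/\kappa$.

Let $X_\ell$ be $V_\ell$ restricted to paths ending in a light step, and let $Y_\ell$ be $V_\ell$ restricted to entirely heavy paths. Put $\lambda=5L^3\sqrt{LHD\rho}$. For a large enough $C$,
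$$6H^2\lambda\le\sqrt\beta<1.\tag5$$

**Lemma B.3.** *There are arrays $\tilde X_\ell,\tilde Y_\ell$ within $\lambda$ of $X_\ell,Y_\ell$ in norm, each of cost at most $1/\kappa$ under the policy of Lemma B.2.*

*Proof.* Fix $s,s'$ and write $Z=Z_\psi(s,s')$. Let $\Theta$ be the polar of the convex hull of $[-1,1]^L\cup\kappa^{-1}Z$. It consists of the vectors $\theta$ with
$$\|\theta\|_1\le1,\qquad\sum_{\sigma:s\to s'}\psi(\sigma)|\langle\theta,v(\sigma)\rangle|\le\kappa.$$
Put $u(\sigma)=\max_{\theta\in\Theta}\langle\theta,v(\sigma)\rangle$. By the bipolar theorem, $v(\sigma)$ is within $u(\sigma)$ in $\ell_\infty$ of a point of $(u(\sigma)/\kappa)Z$. Use this point as the value of $\tilde X_\ell$ or $\tilde Y_\ell$ on the relevant paths, and use zero elsewhere.

A spanner $\theta_1(s'),\dots,\theta_L(s')$ of $\Theta$ gives $u(\sigma)\le\sum_j|\langle\theta_j(s'),v(\sigma)\rangle|$. Each $\theta_j$ is a test to which Lemma B.2 applies. Hence $\sum_{\text{basic}}\pi u\le\lambda\le1$ for every $\pi$, which proves both claims. ∎

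At length zero, let all these arrays be the identity. Splitting a path after its last light step gives $V_\ell=\sum_{j=0}^\ell X_jY_{\ell-j}$. Define
$$U_\ell=\sum_{j=0}^\ell\tilde X_j\tilde Y_{\ell-j},\qquad W_\ell=U_{\ell-1}V_1-U_\ell .$$
Each product in $U_\ell$ has error at most $3\lambda$, and the two end terms have error at most $\lambda$. Thus $\|U_\ell-V_\ell\|\le3H\lambda$ and $\|W_\ell\|\le6H\lambda$.

Telescoping gives
$$V_\ell=U_\ell+\sum_{j=1}^\ell W_jV_{\ell-j}.$$
Substituting this identity into itself yields $V_H=F+F'$, where
$$F=\sum_{i=0}^{k-1}\ \sum_{j_1,\dots,j_i}W_{j_1}\cdots W_{j_i}U_{H-j_1-\dots-j_i},$$
$$F'=\sum_{j_1,\dots,j_k}W_{j_1}\cdots W_{j_k}V_{H-j_1-\dots-j_k}.$$
The indices are positive and sum to at most $H$. By (5), $\|F'\|\le(6H^2\lambda)^k\le\beta^{k/2}$.

Expanding $F$ gives at most $(3H^2)^k$ signed products. Each has at most $3k$ factors of the form $\tilde X_j$, $\tilde Y_j$ or $V_1$. For each product, concatenate the policies of its factors. **Define $\psi^*$ as the uniform mixture of these concatenations.** The list of products is formal, so $\psi^*$ does not depend on $\mathcal M$ or $\mathcal M'$. Moreover,
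$$\mathrm{cost}_{\psi^*}(F)\le G:=(3H^2)^{2k}\kappa^{-3k}.$$

Let $c\in\mathbb R^L$ equal $1/M$ on the contexts of $\mathcal M$ and $-1/M$ on those of $\mathcal M'$. For a full trajectory, $(\mathbb P^\pi_{\mathcal M}-\mathbb P^\pi_{\mathcal M'})(\sigma)=\pi(\sigma)\langle c,V_H(\sigma)\rangle$. If $s_0$ is the added initial state, every $z\in Z_{\psi^*}(s_0,s')$ has $|\langle c,z\rangle|\le\|\mathbb P^{\psi^*}_{\mathcal M}-\mathbb P^{\psi^*}_{\mathcal M'}\|_1$. Since $\|c\|_1=2$, every policy $\pi$ satisfies
$$\|\mathbb P^\pi_{\mathcal M}-\mathbb P^\pi_{\mathcal M'}\|_1\le G\,\|\mathbb P^{\psi^*}_{\mathcal M}-\mathbb P^{\psi^*}_{\mathcal M'}\|_1+2\beta^{k/2}.\tag6$$

### B.4 Proof of Theorem 3.4

Return to the original $H$, and put $\zeta=\epsilon/(2HG)$. Partition the parameter space into cubes whose side is a small constant times $\zeta/(SH)$. From each cube that meets the ball, keep one model of the ball. The resulting net $\mathcal N$ approximates every model's trajectory law under $\psi^*$ to within $\zeta/6$, and
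$$\log|\mathcal N|=O\big(MS^2A\log(SH/\zeta)\big).$$

We use the guarantee of the minimum-distance estimator [14, Chapter 6]. Given $K$ independent samples and a finite family $\mathcal N$, with probability at least $2/3$ it selects a member whose $\ell_1$ error is at most three times the best error in the family, plus $O(\sqrt{\log(2|\mathcal N|)/K})$.

Thus $K=O(\zeta^{-2}\log(2|\mathcal N|))$ episodes of $\psi^*$ yield a model $\mathcal M'$ with error at most $\zeta$. By (6) and the choice of $k$, every policy then has trajectory error at most $\epsilon/H$, and hence value error at most $\epsilon/2$. An optimal policy of $\mathcal M'$ is therefore $\epsilon$-optimal in $\mathcal M$.

Finally, $1/\epsilon\le\beta^{-k/2}\le\rho^{-k}$, so $K=(MSAH/\rho)^{O(k)}$. ∎
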